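\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dec}{dec}

\title{The Precision Hierarchy of Diagonal SSMs for State-Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-layer input-Dependent Complex-valued Diagonal (DCD) State-Space Model (SSM) is known to track a finite group at constant precision exactly when the derived length $\ell$ of the group is at most $k$. We let the precision grow with the sequence length $n$. For every finite group and every depth, we determine the number of bits that the states need, up to a constant factor. It is $\Theta(1)$ if $\ell\le k$, $\Theta(\log n)$ if $k<\ell\le 2k$, and $\Theta(n^{1/\max(1,k-1)})$ otherwise. The boundary at $2k$ persists when the recurrence has unlimited precision and only the outputs of the layers are rounded. It also holds on average: with width and precision $n^{o(1)}$, the best accuracy on random words over $G$ is $1/|G^{(2k)}|+o(1)$, where $G^{(2k)}$ is the $2k$th derived subgroup. In particular, such models stay at chance level on $A_5$ at every fixed depth. None of these results relies on a conjecture in circuit complexity.
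\end{abstract}

\section{Introduction}

Diagonal SSMs such as Mamba \citep{gu} are efficient because their state coordinates evolve separately. To understand what this design gives up, one can ask which computations it rules out. State-tracking is a standard test: the model reads elements of a finite group $G$ and must report their running product. Following five objects through a sequence of swaps is an example, with $G=S_5$.

\citet{shak} answered the question at constant precision: $k$ diagonal layers track $G$ iff its derived length $\ell$ is at most $k$. Constant precision, however, does not even allow a model to count its tokens. A common alternative is to allow $O(\log n)$ bits on inputs of length $n$. There, the known obstruction concerns only non-solvable groups and assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$ \citep{merrill}. With $O(n)$ bits, one layer can memorize its whole input. This leaves open which groups become trackable as the precision grows, and when.

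In this work, we show that there are exactly three regimes, and we find the optimal precision in each (Theorem~\ref{thm:multi}). The condition $\ell\le k$ remains necessary with $o(\log n)$ bits. With $\Theta(\log n)$ bits, every layer does the work of two, and the condition becomes $\ell\le 2k$. No further group is gained until the precision reaches order $n^{1/\max(1,k-1)}$, which suffices for all finite groups.

We then turn to models whose states are unrestricted and whose layers pass on rounded outputs. This setting includes decaying states and irrational rotations. We prove that the boundary is still $2k$, and that on random inputs such models can predict essentially nothing beyond the coset of $G^{(2k)}$ containing the product (Theorem~\ref{thm:readout}). In both settings, a non-solvable group needs $\Theta(\log n/\log\log n)$ layers at logarithmic precision. All our results concern expressivity, and we make no claims about learning.

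\section{Background}

\subsection{SSMs}

We use the architecture of \citet{shak}, in which all maps other than the recurrence are arbitrary functions.

\begin{definition}[DCD SSM]
A $k$-layer DCD SSM of width $d$ reads tokens $x_1,x_2,\dots$. Layer $r$ has a state $h^{(r)}_t\in\C^d$, with $h_0^{(r)}$ fixed, and an output $y_t^{(r)}$. The state obeys
\begin{equation}\label{eq:rec}
h^{(r)}_t=\lambda^{(r)}(u^{(r)}_t)\odot h^{(r)}_{t-1}+b^{(r)}(u^{(r)}_t),
\qquad u^{(r)}_t=(x_t,y^{(1)}_t,\dots,y^{(r-1)}_t).
\end{equation}
The prediction at time $t$ is $\dec(u_t^{(k+1)})$. In a \emph{clocked} SSM, each $u_t^{(r)}$ also contains the position $t$.
\end{definition}

We call the entries of $\lambda$ \emph{multipliers} and $b$ the \emph{write}. A zero multiplier \emph{resets} its coordinate. Clocked models cover all positional encodings, and they include unclocked models. Equation~\eqref{eq:rec} is always evaluated exactly; Section~\ref{sec:discussion} shows why such an assumption is needed. There are two natural places to limit the precision.

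\begin{definition}[Precision]\label{def:precision}
Fix a length $n$ and an integer $p\ge1$.
\begin{enumerate}
\item[(a)] The SSM has \emph{$p$-bit states} if $y_t^{(r)}=h_t^{(r)}$ and each state coordinate takes at most $2^p$ values over all inputs of length at most $n$.
\item[(b)] The SSM has \emph{$p$-bit readouts} if
\[
y_t^{(r)}=q\Big(\Re\big(C^{(r)}(u_t^{(r)})\,h_t^{(r)}\big)+D^{(r)}(u_t^{(r)})\Big)\in\R^{2d}.
\]
Here $C^{(r)}$ and $D^{(r)}$ are arbitrary matrix- and vector-valued functions, and $q:\R\to\R$ is a non-decreasing map with at most $2^p$ values, applied entrywise. The states are unrestricted.
\end{enumerate}
\end{definition}

Fixed-point and floating-point rounding are examples of $q$. A model with $p$-bit states can be realized with $(p+\lceil\log_2 (2kd)\rceil)$-bit readouts: read all real and imaginary parts, and let $q$ fix every value they take. So (b) is the more powerful setting. In all lower bounds, the entire model may depend on $n$.

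\subsection{Groups and State-Tracking}

Throughout, $G$ and $H$ are finite groups with identity $e$. The commutator subgroup of a group $\Gamma$ is $\Gamma'$, and its \emph{derived series} is $\Gamma^{(0)}=\Gamma$, $\Gamma^{(j+1)}=(\Gamma^{(j)})'$. The \emph{derived length} $\ell$ of $G$ is the least $j$ with $G^{(j)}=\{e\}$, and $\ell=\infty$ if $G$ is not solvable. It is also the least length of a subnormal series with Abelian factors. A group is \emph{metabelian} if its second derived subgroup is trivial. The invertible maps $h\mapsto\lambda\odot h+b$ form a metabelian group, because their commutators are translations.

An SSM \emph{tracks $G$ up to length $n$} if its prediction is $P_t=x_1\cdots x_t$ for all $t\le n$ and all $x_1,\dots,x_t\in G$. Its \emph{accuracy} at length $n$ is the probability that it predicts $P_n$ when the tokens are independent and uniform.

Fix a width $d\ge|G|^2$. We write $p_k(n)$ for the least $p$ such that a $k$-layer DCD SSM of this width with $p$-bit states tracks $G$ up to length $n$. Asymptotic statements about $p_k(n)$ are for fixed $G$, $k$ and $d$.

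\section{Related Work}

\citet{merrill} place log-precision diagonal SSMs in $\mathsf{TC}^0$. Such models therefore fail on non-solvable groups unless $\mathsf{TC}^0=\mathsf{NC}^1$. That argument does not distinguish between solvable groups or between depths. Our bounds do, and they are unconditional. The arithmetic conventions differ, since theirs also rounds intermediate results. \citet{zubic} study the limits of multi-layer SSMs on compositional tasks, and the relation between width and precision. For a fixed group, memory alone is no obstacle, since one dense layer tracks it at constant precision.

Following the results of \citet{sarrof} and \citet{grazzi} on parity and modular counting, \citet{shak} prove the criterion $\ell\le k$ at finite precision. Their proof discards contracting, expanding and drifting coordinates, and then peels layers off a model with finitely many states. That model is the case $p=O(1)$ of Definition~\ref{def:precision}(a), which is also treated by \citet{santoni}. We borrow the plan of peeling layers. The steps must change, because a growing state space need not contain any cycle.

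The criterion has since been extended in exact arithmetic. \citet{shikder} treat commuting layers above finite-state layers. \citet{rochau} proves that $\ell\le k$ is the criterion for triangular stacks with bounded states, continuous updates and a uniform decision margin, and also characterizes block-triangular stacks. He notes that every finite group becomes trackable if boundedness or continuity is dropped. We assume neither, and determine how much precision each group then costs a diagonal model.

The number $2k$ appears in the work of \citet{heo}, who bound the derived length of the Lie algebra of a $k$-layer continuous-time SSM. The algebraic reason is the same as here: one layer is metabelian. This alone does not limit the tracking of finite groups, since a metabelian group can contain a free monoid and so can record an entire input. Our contribution is to show that the bound takes effect below a sharp polynomial precision, and that it is attained by every group with $\ell\le2k$. On the average-case side, \citet{zhang} bound the accuracy of predictors that see only the multiset of tokens. Theorem~\ref{thm:readout} applies to deep models that do see their order.

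Several of our tools are classical. The constructions use the embeddings of \citet{magnus} and \citet{kk}, and tree evaluation as in \citet{liu}. Lemma~\ref{lem:gap} uses the usual argument with almost invariant vectors for proving a spectral gap. Lemma~\ref{lem:fiber} is a linear form of cylindrical decomposition. Lemma~\ref{lem:mixing} combines compression by VC dimension, as in \citet{knr}, with the mixing of interleaved products \citep{gv,dv}.

\section{Theoretical Results}

\subsection{Single-Layer DCD SSM}

All three regimes already occur with one layer.

\begin{theorem}\label{thm:single}
The precision $p_1(n)$ is $\Theta(1)$ if $G$ is Abelian, $\Theta(\log n)$ if $G$ is metabelian but not Abelian, and $\Theta(n)$ otherwise.
\end{theorem}

For the upper bound, we let the write count events while the multipliers rotate the counts. The counts drift, but only at a linear rate.

\begin{lemma}\label{lem:meta}
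For every metabelian $H$ there is a single-layer DCD SSM of width at most $|H|^2$ whose state determines $P_t$ for all $t$. On inputs of length at most $n$, each coordinate takes at most $(n+1)^{|H|}$ values. If $H$ is Abelian, $|H|$ values suffice.
\end{lemma}

See Appendix~\ref{apx:meta} for the proof.

For the lower bounds, we look for words that have different products but lead to the same state. Say that a set of words over $H$ \emph{covers} a normal subgroup $N$ if their products include a whole coset of $N$. Adding a common prefix or suffix preserves this property. The next lemma finds such words at a length logarithmic in the number of states, even if the transitions change at every step.

\begin{lemma}\label{lem:gap}
Let $1\le j\le4$, and let a group $\Gamma$ with $\Gamma^{(j)}=\{1\}$ act on the right on a set $\Omega$. Fix $\omega_0\in\Omega$ and elements $f_{t,x}\in\Gamma$, so that each word in $H^m$ defines points $\omega_t=\omega_{t-1}f_{t,x_t}$. Declare some triples $(t,\omega,x)$ forbidden, and call a word \emph{allowed} if none of its triples $(t,\omega_{t-1},x_t)$ is forbidden.

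Suppose that at least a fraction $1/S$ of the words are allowed, and that these have at most $S$ endpoints $\omega_m$. If $m\ge c\log(2S)$, where $c$ depends only on $|H|$, then the allowed words with some common endpoint cover $H^{(j)}$.
\end{lemma}

Appendix~\ref{apx:gap} contains the proof.

We will group tokens into blocks, so we need a class of models that is closed under this operation.

\begin{definition}[Cascade]
A \emph{cascade} over $H$ is a stack of layers with states in $\C^d$ and fixed initial states. At step $t\le n$, each layer applies a diagonal affine map determined by $t$, $x_t$ and the states of the lower layers at time $t-1$. The cascade \emph{solves} $(H,n)$ if its state at time $n$ determines $P_n$.

Its bottom $j$ layers \emph{confuse $N$ in $L$ steps} if, from every state reachable at a time $t\le n-L$, some set of words of length $L$ covers $N$ and leads these layers to one common state.
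\end{definition}

The notion of $p$-bit states carries over to cascades. In Lemmas~\ref{lem:one} and~\ref{lem:two}, the implied constants depend only on $|H|$.

\begin{lemma}\label{lem:one}
The bottom layer of a cascade over $H$ with $p$-bit states confuses $H^{(2)}$ in $O(d^2p)$ steps, and confuses $H'$ in $O(d^3p\,2^p)$ steps.
\end{lemma}

This is proved in Appendix~\ref{apx:one}. The two time scales, $p$ and $2^p$, account for the two thresholds in Theorem~\ref{thm:single}, which is the case $k=1$ of the next result.

\subsection{Multi-Layer DCD SSM}

Our main theorem gives the optimal precision at every depth.

\begin{theorem}\label{thm:multi}
Let $G$ be a finite group of derived length $\ell\le\infty$, and let $k\ge1$. Then
\[
p_k(n)=\begin{cases}
\Theta(1)&\text{if }\ell\le k,\\
\Theta(\log n)&\text{if }k<\ell\le 2k,\\
\Theta\big(n^{1/\max(1,k-1)}\big)&\text{if }\ell>2k.
\end{cases}
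\]
For clocked SSMs the same holds with $\Theta(n^{1/k})$ in the last case.

Moreover, there is a constant $c_G$, depending only on $G$, such that every $k$-layer DCD SSM of any width $d$ that tracks $G$ up to length $n$ with $p$-bit states satisfies:
\begin{enumerate}
\item[(i)] $n\le(c_G\,d^3p\,2^p)^k$ if $\ell>k$, even if it is clocked;
\item[(ii)] $n\le(c_G\,d^2p)^k$ if $\ell>2k$, even if it is clocked;
\item[(iii)] $n\le(c_G\,d^2p)^{k-1}$ if $\ell>2k$, $k\ge2$, and it is not clocked.
\end{enumerate}
\end{theorem}

By (i), the criterion $\ell\le k$ remains valid for $o(\log n)$-bit states and width $n^{o(1)}$.

To prove the lower bounds, we restrict the input to words that the bottom layers confuse. These layers then carry no information from one block to the next and can be removed.

\begin{lemma}\label{lem:peel}
Suppose a $k$-layer cascade with $p$-bit states solves $(H,n)$, and its bottom $j$ layers confuse $N\trianglelefteq H$ in $L$ steps. Then a $(k-j)$-layer cascade of the same width with $p$-bit states solves $(N,\lfloor n/L\rfloor)$.
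\end{lemma}

Without a clock, the resets of the first layer can be eliminated at constant cost. We can then remove two layers for the price of one, which gives the exponent in (iii).

\begin{lemma}\label{lem:two}
If the bottom layer of a cascade over $H$ with $p$-bit states has no zero multiplier, then its bottom two layers confuse $H^{(4)}$ in $O(d^2p)$ steps.
\end{lemma}

The two lemmas are proved in Appendices~\ref{apx:peel} and~\ref{apx:two}, and the theorem in Appendix~\ref{apx:multi}.

\subsection{DCD SSM with Rounded Readouts}

A decaying coordinate such as $h_t=h_{t-1}/2+b(x_t)$ can take exponentially many values, so counting states says little about it. We now allow arbitrary states and limit only what is read from them.

\begin{theorem}\label{thm:readout}
There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon<1$ and
\[
n\ \ge\ \Big(c_0\,d^2\big(p+\log(nd|G|/\varepsilon)\big)\Big)^{2k}.
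\]
Then every clocked $k$-layer DCD SSM of width $d$ with $p$-bit readouts has accuracy at most $1/|G^{(2k)}|+\varepsilon$ at length $n$. Conversely, accuracy $1/|G^{(2k)}|$ is attained without a clock, with width $|G|^2$ and $O(\log n)$-bit states.
\end{theorem}

Two words may now never lead to the same state. Nearby states are not enough either, because the model can place a rounding threshold between them. We therefore modify the model, in a way that its own readouts are unlikely to notice.

\textbf{Notation.} A \emph{test} on $\R^D$ is a function $z\mapsto[\phi(z)\ge0]$ with $\phi$ affine, where $[\cdot]$ denotes an indicator. The \emph{pattern} of a point on a list of tests is its list of outcomes. Two points \emph{agree} on the list if their patterns are equal. We identify $\C^d$ with $\R^{2d}$. All random variables take finitely many values, and $0<\delta\le1/2$.

First, the exponentially many tests that future inputs might trigger can be summarized by a short fixed list.

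\begin{lemma}\label{lem:net}
Let $\cT$ be a random list of at most $K$ tests on $\R^D$. There is a fixed list $\cN$ of $(DK/\delta)^{O(1)}$ tests such that any two points that agree on $\cN$ agree on $\cT$ with probability at least $1-\delta$.
\end{lemma}

Second, a change of the multipliers can be hidden by a suitable change of the write.

\begin{lemma}\label{lem:fiber}
For every list $\cN$ of $M$ tests on $\R^D\times\R^D$ there is a list $\cL$ of at most $2(M+1)^{D+1}$ tests on $\R^D$ with the following property. If $u$ and $u'$ agree on $\cL$, then for every $v$ there is a $v'$ such that $(u,v)$ and $(u',v')$ agree on $\cN$.
\end{lemma}

Third, tests of a commutative statistic reveal almost nothing about a product beyond its coset of $H'$.

\begin{lemma}\label{lem:mixing}
Let $X_1,\dots,X_L$ be independent, let each $g_t=g_t(X_t)$ be uniform in $H$, and put $P=g_1\cdots g_L$. Let $Z=z_1(X_1)*\dots*z_L(X_L)\in\C^d$, where $*$ is either $+$ or $\odot$. Let $W$ be the pattern of $Z$ on a fixed list of at most $M$ tests, and let $U$ be independent and uniform in $H'$. If $L$ is even and $L\ge c_1d\log(dM|H|/\delta)$, then $(W,P)$ and $(W,PU)$ are within total variation distance $\delta$. Here $c_1$ is an absolute constant.
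\end{lemma}

These lemmas are proved in Appendices~\ref{apx:net}--\ref{apx:mixing}. In Appendix~\ref{apx:readout} we use them twice per layer: once to make its multipliers constant, and once to make its writes constant. Each use descends one step in the derived series, which proves the theorem.

\begin{corollary}\label{cor:log}
Fix $G$ and $k$. In either precision model, with or without a clock, $k$ layers can track $G$ with $d,p=n^{o(1)}$ iff $\ell\le2k$. If $G=G'$, as for $A_5$, their accuracy is at most $1/|G|+o(1)$.
\end{corollary}

\begin{corollary}\label{cor:depth}
Fix a non-solvable group and a width, and let $\log_2(n+1)\le p=O(\log n)$. The least depth that tracks the group up to length $n$ is $(1+o(1))\log n/\log\log n$ with $p$-bit states, and $\Theta(\log n/\log\log n)$ with $p$-bit readouts.
\end{corollary}

Both are derived in Appendix~\ref{apx:cor}.

\section{A Single-Layer Diagonal SSM for $S_3$}

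The smallest non-Abelian group shows how precision replaces depth. Write its elements as $s^\alpha r^\beta$, where $s$ is a swap, $r$ is a $3$-cycle, $\alpha\in\{0,1\}$ and $\beta\in\{0,1,2\}$. Since $rs=sr^{-1}$,
\[
(s^{\alpha'}r^{\beta'})(s^\alpha r^\beta)=s^{\alpha'+\alpha}\,r^{(-1)^\alpha\beta'+\beta}.
\]
Take one layer with two real coordinates and initial state $(1,0)$. On the token $s^\alpha r^\beta$, apply
\[
(h_1,h_2)\mapsto\big((-1)^\alpha h_1,\ (-1)^\alpha h_2+\beta\big).
\]
The running product is $r^{h_2}$ when $h_1=1$, and $sr^{h_2}$ when $h_1=-1$. For instance, the input $(r,s,r)$ visits $(1,1)$, $(-1,-1)$ and $(-1,0)$, in agreement with $rsr=s$.

The layer never reduces $h_2$ modulo $3$; the decoder does. Since $|h_2|\le2n$, the states fit in $\lceil\log_2(4n+1)\rceil$ bits. Theorem~\ref{thm:single} shows that this is optimal up to a constant factor, and that one layer needs linearly many bits for $S_4$. Table~\ref{tab:groups} lists some common benchmark groups.

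\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Group & $\ell$ & $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\midrule
$C_2$, $C_{60}$ & $1$ & $1$ & $1$ & $1$ & $1$\\
$S_3$, $A_4$ & $2$ & $\log n$ & $1$ & $1$ & $1$\\
$S_4$ & $3$ & $n$ & $\log n$ & $1$ & $1$\\
$A_5$, $S_5$ & $\infty$ & $n$ & $n$ & $n^{1/2}$ & $n^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Order of growth of $p_k(n)$, without a clock.}
\label{tab:groups}
\end{table}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:readout} also limits well-conditioned models that do no rounding at all, so that $y=h$. Suppose that multipliers have modulus at most $1$, and that writes and initial states are bounded by $R\ge2$. Suppose also that $\lambda$ and $b$ are $R$-Lipschitz in the lower states, and that moving the states by $1/R$ never changes a prediction, all in the maximum norm. The states are then bounded by $(n+1)R$. An error of $\eta$ in the inputs of a layer causes an error of at most $3n^2R^2\eta$ in its state. So rounding the readouts to $O(k\log(nR))$ bits changes no prediction, and the bound $\ell\le2k$ applies whenever $d$ and $\log R$ are $n^{o(1)}$.

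Rounding \emph{inside} the recurrence is different, because it makes the update nonlinear. Expressivity is known to depend on such choices \citep{nowak,petty}. For complex diagonal models, it can remove the group-theoretic obstruction entirely.

\begin{proposition}\label{prop:round}
If states are rounded to the nearest Gaussian integer after every update, then every finite group is tracked at all lengths by a two-layer clocked DCD SSM with finitely many states.
\end{proposition}

The proof is in Appendix~\ref{apx:round}. Thus our assumption that \eqref{eq:rec} is exact cannot simply be dropped.

Some quantitative questions remain. For clocked models of fixed width with rounded readouts and $\ell>2k$, we only place the optimal precision between orders $n^{1/(2k)}$ and $n^{1/k}$. The $\Omega(\log n)$ bound for $k<\ell\le2k$ is proved only for $p$-bit states. We have also not optimized the dependence on the width. Finally, our constructions need decoders that reduce large counts modulo an integer, and we do not know whether training finds them.

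\section{Conclusion}

We have determined, up to constant factors, the state precision that a diagonal SSM of any fixed depth needs to track any finite group. A layer handles one step of the derived series at constant precision and two steps at logarithmic precision. Going further takes polynomially many bits, even for unrestricted states with rounded readouts, and even on random inputs.

\appendix

\section{Background: Standard Facts}

\paragraph{(F1) Iterated commutators.} Let $w_0$ be a single variable, and let $w_{j+1}$ be the commutator of two copies of $w_j$ in disjoint variables. The word $w_j$ has length $4^j$, and its values in any group generate the $j$th derived subgroup. In a finite group $H$, every element of $H^{(j)}$ is therefore a product of at most $|H|$ such values.

\paragraph{(F2) Counting patterns.} A list of $M$ tests on $\R^D$ has at most $\sum_{i\le D}\binom Mi\le(M+1)^D$ patterns. Indeed, after a small positive constant is added to each affine function, each original pattern occurs on an open set. The bound is then the usual count of cells in a hyperplane arrangement \citep{mat}.

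\paragraph{(F3) Nets.} Consider a set system of VC dimension at most $v\ge1$ on a finite probability space, and let $0<\eta\le1/2$. Some set of $O((v/\eta)\log(v/\eta))$ points meets every member of measure greater than $\eta$ \citep{hw,mat}.

\paragraph{(F4) Motzkin's transposition theorem.} Consider a finite system in an unknown $v\in\R^D$, with $a_i\cdot v+c_i\ge0$ for $i\in I$ and $a_i\cdot v+c_i<0$ for $i\notin I$. It has no solution iff there is a \emph{certificate}. This is a vector $y$ in the cone
\[
\textstyle\big\{y:\ \sum_iy_ia_i=0,\quad y_i\ge0\ (i\in I),\quad y_i\le0\ (i\notin I)\big\}
\]
such that either $y\cdot c<0$, or $y\cdot c=0$ and $y_i\ne0$ for some $i\notin I$ \citep{schrijver}.

\paragraph{(F5) Fourier analysis.} Let $\rho$ range over the irreducible unitary representations of $H$, of dimensions $d_\rho$. Then $\sum_\rho d_\rho^2=|H|$. Under the uniform measure, the entries of $\rho$ are orthogonal functions of squared norm $1/d_\rho$. Every $f:H\to\C$ satisfies $f(g)=\frac1{|H|}\sum_\rho d_\rho\operatorname{tr}(\hat f(\rho)\rho(g)^{-1})$, where $\hat f(\rho)=\sum_xf(x)\rho(x)$. The average of $\rho$ over $H'$ is $1$ if $d_\rho=1$, and is zero otherwise \citep{serre}.

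\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:meta}}\label{apx:meta}

\begin{proof}
If $H$ is Abelian, use one coordinate for each character $\chi$, with initial value $1$, multiplier $\chi(x_t)$ and no write. It holds $\chi(P_t)$, and the characters separate the elements of $H$.

In general, let $A=H/H'$, write $\bar x$ for the image of $x$ in $A$, and put $a_t=\bar P_t$. For each character $\chi$ of $A$ and each $x\in H$, use the coordinate
\[
h_t(\chi,x)=\chi(\bar x_t)\,h_{t-1}(\chi,x)+[x_t=x],\qquad h_0(\chi,x)=0.
\]
Unrolling gives
\[
h_t(\chi,x)=\sum_{a\in A}\nu_t(a,x)\chi(a),\qquad \nu_t(a,x)=\#\{s\le t: x_s=x,\ a_s^{-1}a_t=a\}.
\]
The counts lie in $\{0,\dots,n\}$, which bounds the number of values. Fourier inversion on $A$ recovers the counts from the state. They give the number of occurrences of each token, and hence $a_t$. Together with $a_t$, they give the multiset of triples $(a_{s-1},x_s,a_s)$ for $s\le t$.

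Choose coset representatives $\sigma:A\to H$ with $\sigma(\bar e)=e$. Telescoping gives
\begin{equation}\label{eq:telescope}
P_t=\Big(\prod_{s=1}^t\sigma(a_{s-1})\,x_s\,\sigma(a_s)^{-1}\Big)\sigma(a_t).
\end{equation}
Each factor in the parentheses lies in the Abelian group $H'$, so their order is irrelevant. Thus the state determines $P_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{apx:gap}

\begin{proof}
Put $N=H^{(j)}$. The group $\Gamma\times H$ acts on $\Omega\times H$ by $(\omega,g)(f,x)=(\omega f,gx)$. It therefore acts unitarily, by push-forward, on the square-summable functions on $\Omega\times H$. We write this as $v\mapsto v\gamma$. Let $\Pi v$ be the average of $v\gamma$ over $\gamma\in\{1\}\times N$. This subgroup is normal, so $\Pi$ is an orthogonal projection that commutes with the action.

\textbf{One step.} Fix $t$ and let $\gamma_x=(f_{t,x},x)$. Let $Q_x$ set a function to zero at all $(\omega,g)$ for which $(t,\omega,x)$ is forbidden. Define
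\[
v_x=(Q_xv)\gamma_x,\qquad T_tv=\frac1{|H|}\sum_{x\in H}v_x.
\]
The operator $T_t$ commutes with $\Pi$. Let $v$ be a unit vector with $\Pi v=0$, and put $\eta=1-\|T_tv\|^2$. Since $\|v_x\|^2=1-\|v-Q_xv\|^2$, the variance identity gives
\[
\eta=\frac1{|H|}\sum_{x\in H}\big(\|v-Q_xv\|^2+\|v_x-T_tv\|^2\big).
\]
Hence $\|v\gamma_x-T_tv\|\le2\sqrt{|H|\eta}$ for every $x$. So $\sigma_x=\gamma_x\gamma_e^{-1}$ and its inverse move $v$ by at most $4\sqrt{|H|\eta}$.

The second component of $\sigma_x$ is $x$, and $w_j$ is identically $1$ on $\Gamma$. By (F1), every $(1,g)$ with $g\in N$ is thus a product of at most $4^j|H|\le256|H|$ elements $\sigma_x^{\pm1}$. By the triangle inequality, it moves $v$ by at most $2^{10}|H|^{3/2}\sqrt\eta$. Averaging over $g$ yields
\[
1=\|v-\Pi v\|\le2^{10}|H|^{3/2}\sqrt\eta .
\]
So $\eta\ge\eta_0=2^{-20}|H|^{-3}$, and $T_t$ has norm at most $\sqrt{1-\eta_0}$ on the kernel of $\Pi$.

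\textbf{All steps.} Let $\mu(\omega,g)$ be the probability that a uniform word is allowed, ends at $\omega$ and has product $g$. Then $\mu$ is the image under $T_m\cdots T_1$ of the indicator of $(\omega_0,e)$. Therefore $\|\mu-\Pi\mu\|\le(1-\eta_0)^{m/2}$. For a suitable $c$, this is less than $1/(S^2|H|)$.

The function $\Pi\mu$ has total mass at least $1/S$, on at most $S|H|$ points. So it is at least $1/(S^2|H|)$ at some $(\omega,g)$. It is constant on $\{\omega\}\times gN$, so $\mu$ is positive on all of this set.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}\label{apx:one}

\begin{proof}
The map of the bottom layer depends only on the time and the token. Let $m=O(dp)$ be a length that suffices in Lemma~\ref{lem:gap} for $S=2^{dp}$. We use $d+1$ consecutive segments, each of length $m$ for the first claim and $d2^pm$ for the second. No triples will be forbidden.

\textbf{Removing resets.} Start at the last segment with $J=\emptyset$. Suppose some token, at some position of the current segment, resets a coordinate $i\notin J$. Then fix a word for the segment that has this token in this position, add $i$ to $J$, and move one segment to the left. This happens at most $d$ times. So we reach a segment $I$ in which no token resets a coordinate outside $J$. Fix all tokens before $I$ arbitrarily.

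The coordinates in $J$ are reset after $I$. The final state therefore depends only on the coordinates outside $J$ at the end of $I$. On those coordinates, every step of $I$ acts by an invertible diagonal affine map.

\textbf{Confusing $H^{(2)}$.} These maps lie in a metabelian group, and at most $2^{dp}$ endpoints occur. Apply Lemma~\ref{lem:gap} with $j=2$.

\textbf{Confusing $H'$.} For $i\notin J$, let $R_{t,i}$ be the set of values of coordinate $i$ at time $t$, as the word in $I$ varies. Within $I$, every token maps $R_{t-1,i}$ injectively into $R_{t,i}$. So the sizes $|R_{t,i}|$ never decrease, and their sum increases fewer than $d2^p$ times. Hence $I$ contains a window of $m$ steps during which all these sizes are constant.

In this window, every token maps $R_{t-1,i}$ bijectively onto $R_{t,i}$. Being affine, it maps the mean $\bar z_{t-1,i}$ of the first set to the mean $\bar z_{t,i}$ of the second. Thus
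\[
h_{t,i}-\bar z_{t,i}=\lambda_i(t,x_t)\,(h_{t-1,i}-\bar z_{t-1,i}).
\]
In these centered coordinates, the steps act through the Abelian group of invertible diagonal matrices. Fix the tokens of $I$ outside the window, and apply Lemma~\ref{lem:gap} with $j=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:peel}}\label{apx:peel}

\begin{proof}
We first note that a block of steps of a cascade can be merged into one step. By induction on $r$, the trajectory of layer $r$ in a given block is determined by the word read and the states of layers $1,\dots,r$ at its start. So the composite map of layer $r$, which is diagonal affine, is determined by the word and the starting states of layers $1,\dots,r-1$.

Let $n'=\lfloor n/L\rfloor$. Fill the first $n-n'L$ positions with $e$, and split the rest into blocks of length $L$. Apply the hypothesis to the blocks from left to right. For block $i$, we obtain a set of words whose products include a coset $a_iN$. Whichever of these words we choose, the bottom $j$ layers have the same states at the block boundaries.

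Let $A_i=a_1\cdots a_i$, with $A_0=e$. Encode a token $g_i\in N$ by a word for block $i$ whose product is $A_{i-1}^{-1}g_iA_i$. This is possible because that element lies in $Na_i=a_iN$. The whole input then has product $g_1\cdots g_{n'}A_{n'}$. Merge each block into one step. The states of the bottom $j$ layers now depend only on the time, so we delete these layers. The remaining layers solve $(N,n')$, and they visit only states of the original cascade.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}\label{apx:two}

\begin{proof}
Let $m=O(dp)$ suffice in Lemma~\ref{lem:gap} for $S=2^{2dp}$. From the given state, read a uniform word made of $d+1$ segments of length $m$. Let $J_i$ be the set of coordinates of layer~2 that are reset after the first $i$ segments. Since $J_0\supseteq\dots\supseteq J_{d+1}=\emptyset$, two consecutive sets are equal. So we can fix an index $i$, a set $J$ and the tokens before segment $i$ such that $J_{i-1}=J_i=J$ has conditional probability at least $1/((d+1)2^d)\ge1/S$.

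We apply Lemma~\ref{lem:gap} to segment $i$. A point of $\Omega$ consists of the state of layer~1 and the coordinates of layer~2 outside $J$. Forbid every step that resets a coordinate of layer~2 outside $J$. Also forbid a last step of the segment if no continuation through the remaining segments resets all of $J$. The maps of layer~2 depend only on the time, the token and layer~1, so both are conditions on $(t,\omega,x)$.

If $J_{i-1}=J_i=J$, the word in segment $i$ is allowed. So at least a fraction $1/S$ of the words are allowed, and they have at most $S$ endpoints.

Within the segment, replace every zero multiplier of layer~2 outside $J$ by $1$. This does not affect allowed words. Each step is now a permutation of $\Omega$ of the form $(z,z')\mapsto(f(z),F_z(z'))$, where $f$ and all $F_z$ are invertible diagonal affine maps. Such permutations form a group $\Gamma$. The homomorphism that extracts $f$ has metabelian image and metabelian kernel, so $\Gamma^{(4)}=\{1\}$.

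Lemma~\ref{lem:gap} gives allowed words that cover $H^{(4)}$ and share an endpoint. Append to all of them one continuation that resets all of $J$. During this continuation, both layers apply the same maps for all these words. Their final states therefore coincide.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:single} and~\ref{thm:multi}}\label{apx:multi}

\begin{proof}
\textbf{Bounds (i) and (ii).} An SSM with $p$-bit states, clocked or not, is a cascade. Indeed, the lower states at time $t$ are determined by $t$, $x_t$ and the lower states at time $t-1$. If it tracks $G$ up to length $n$, then it solves $(G,n-1)$, as we see by taking $x_n=e$.

Let $j\in\{1,2\}$. Let $L$ be a number of steps that suffices in Lemma~\ref{lem:one} to confuse $H^{(j)}$, for every subgroup $H$ of $G$; words can be padded to this length. Applying Lemma~\ref{lem:peel} $k$ times gives a cascade with no layers that solves $(G^{(jk)},\lfloor(n-1)/L^k\rfloor)$. If $G^{(jk)}\ne\{e\}$, this length must be zero. Hence $n\le L^k$.

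\textbf{Bound (iii).} Let $w$ be a word of length $|G|+1$ that contains every token and has product $e$. Put $n'=\lfloor n/(|G|+2)\rfloor-1$; we may assume $n'\ge1$. Consider the inputs
\[
w\;(x_1w)\,(x_2w)\cdots(x_{n'}w)\;e .
\]
Merging each $x_iw$ into one step gives a cascade that solves $(G,n')$.

Without a clock, the map of layer~1 depends only on the token. A coordinate of layer~1 that is reset by some token therefore has the same value after every copy of $w$. In the merged cascade, replace the update of each such coordinate by the identity. This changes no state, and now layer~1 has no zero multiplier.

Remove two layers by Lemmas~\ref{lem:two} and~\ref{lem:peel}, and the other $k-2$ by Lemmas~\ref{lem:one} and~\ref{lem:peel}. These $k-1$ reductions each divide the length by $O(d^2p)$, and they end at $G^{(2k)}\ne\{e\}$. As before, the final length must be zero, which gives (iii).

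\textbf{Constructions for $\ell\le k$ and $\ell\le2k$.} Let $j=1$ or $j=2$, respectively. Suppose the states of the first $r$ layers determine the coset $P_tN$, where $N=G^{(jr)}$. This is trivially true for $r=0$. Together with $x_t$, they also determine $P_{t-1}N$. Choose representatives $\sigma:G/N\to G$ with $\sigma(N)=e$. Layer $r+1$ can then compute
\[
z_t=\sigma(P_{t-1}N)\,x_t\,\sigma(P_tN)^{-1}\in N.
\]
Let it track the product of the $z_t$ in $N/N^{(j)}$, using Lemma~\ref{lem:meta}. As in \eqref{eq:telescope}, $P_t=z_1\cdots z_t\,\sigma(P_tN)$. So the first $r+1$ layers determine $P_tG^{(j(r+1))}$, and $k$ layers determine $P_t$. The width is at most $|G|^2$. The precision is $O(1)$ for $j=1$ and $O(\log n)$ for $j=2$.

\textbf{Construction for arbitrary groups.} First allow a clock, and let $m^k\ge n$. Identify $G$ with the digits $0,\dots,|G|-1$, with $e$ as $0$. An \emph{$r$-block} is an interval of positions $((i-1)m^r,im^r]$. Layer $r$ has one coordinate, which holds an integer below $|G|^m$. At time $t$, its base-$|G|$ digits are the products of the completed $(r-1)$-blocks inside the $r$-block that contains $t$.

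To maintain this, use multiplier $0$ at the first position of each $r$-block and $1$ elsewhere. When the $i$th $(r-1)$-block inside it ends, write the product of that block times $|G|^{i-1}$. This product is $x_t$ if $r=1$, and is otherwise determined by the current state of layer $r-1$.

The interval $[1,t]$ is the concatenation of the blocks recorded in layers $k,k-1,\dots$, stopping once $t$ is reached. So the decoder can compute $P_t$. Taking $m=\lceil n^{1/k}\rceil$ gives $p=O(n^{1/k})$.

Without a clock and with $k\ge2$, let the first layer count, $h_t=h_{t-1}+1$, and run this construction on the other $k-1$ layers. For $k=1$, store the input by $h_t=|G|h_{t-1}+x_t$. In both cases $p=O(n^{1/\max(1,k-1)})$.

For fixed $G$, $k$ and $d$, these constructions match (i)--(iii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}\label{apx:net}

\begin{proof}
Pad $\cT$ to length $K$ with constant tests, and let $\mu$ be the law of a uniformly chosen entry. For points $z,z'$, let $R_{z,z'}$ be the set of tests in the support of $\mu$ on which they differ. By (F2), these sets induce at most $(M+1)^{2D}$ subsets of any $M$ tests. Their VC dimension is therefore $O(D^2)$.

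Let $\cN$ be given by (F3) with $\eta=\delta/K$. If $z$ and $z'$ agree on $\cN$, then $\mu(R_{z,z'})\le\delta/K$. The expected number of entries of $\cT$ on which they differ is then at most $\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fiber}}\label{apx:fiber}

\begin{proof}
Write the tests as $[a_i\cdot v+c_i(u)\ge0]$, with each $c_i$ affine. A \emph{circuit} is a non-zero $y\in\R^M$ with $\sum_iy_ia_i=0$ whose support is minimal under inclusion. Its support has at most $D+1$ elements and determines it up to scale. So there are at most $(M+1)^{D+1}$ circuits up to scale. For each, put the two tests $[\pm\,y\cdot c(u)\ge0]$ in $\cL$. If $u$ and $u'$ agree on $\cL$, then $y\cdot c(u)$ and $y\cdot c(u')$ have the same sign in $\{-,0,+\}$, for every circuit $y$.

Let $I$ be the set of tests that hold at $(u,v)$, and suppose no $v'$ produces this pattern at $u'$. By (F4), there is a certificate $y$ at $u'$. The cone in (F4) is pointed and its extreme rays are spanned by circuits, so $y$ is a sum of circuits in this cone.

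One of these circuits is itself a certificate at $u'$. This is clear if one has negative inner product with $c(u')$. Otherwise all these inner products vanish, so $y$ is not supported in $I$, and neither is one of the circuits. That circuit is also a certificate at $u$, which contradicts the existence of $v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mixing}}\label{apx:mixing}

\begin{proof}
Write $L=2m$ and $Z=Z_1*Z_2$, where $Z_1$ collects the odd positions and $Z_2$ the even ones.

\textbf{Compressing the two halves.} As $\tau$ ranges over the given tests, the maps $z\mapsto\tau(z*Z_2)$ form a random list of tests that is independent of $Z_1$. Apply Lemma~\ref{lem:net} with error $\delta/8$. Fix one representative point for each pattern on the resulting list, and let $\tilde Z_1$ be the representative of $Z_1$. Define $\tilde Z_2$ in the same way, using the tests $z\mapsto\tau(\tilde Z_1*z)$, which are independent of $Z_2$.

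Except with probability $\delta/4$, the pattern $W$ equals that of $\tilde Z_1*\tilde Z_2$. By (F2), each $\tilde Z_i$ takes at most $S$ values, where $\log S=O(d\log(dM/\delta))$. Put $V=(\tilde Z_1,\tilde Z_2)$. It suffices to show that $(V,P)$ and $(V,PU)$ are within distance $\delta/2$.

\textbf{Interleaved products.} Fix a value $v=(v_1,v_2)$. Write $a_s=g_{2s-1}$ and $b_s=g_{2s}$, and let
\[
\phi(a)=\Pr[\tilde Z_1=v_1\mid a],\qquad\psi(b)=\Pr[\tilde Z_2=v_2\mid b].
\]
Let $\rho$ be irreducible with $d_\rho\ge2$. The odd and even positions are independent, so
\[
\E\big[[V=v]\,\rho(P)_{i_0i_{2m}}\big]
=\sum_{i_1,\dots,i_{2m-1}}
\E\Big[\phi(a)\prod_{s=1}^m\rho(a_s)_{i_{2s-2}i_{2s-1}}\Big]\;
\E\Big[\psi(b)\prod_{s=1}^m\rho(b_s)_{i_{2s-1}i_{2s}}\Big].
\]
Every summation index occurs in both products. By (F5), as the indices vary, the first products are orthogonal functions on $H^m$ of norm $d_\rho^{-m/2}$, and so are the second. The Cauchy--Schwarz and Bessel inequalities bound the modulus of the sum by $d_\rho^{-m}\|\phi\|_2\|\psi\|_2\le2^{-m}$.

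Now let $f(g)=\Pr[V=v,P=g]-\Pr[V=v,PU=g]$. By (F5), $\hat f(\rho)=0$ if $d_\rho=1$. Otherwise $\hat f(\rho)=\E[[V=v]\rho(P)]$, whose entries we have just bounded. Fourier inversion gives
\[
|f(g)|\le\frac1{|H|}\sum_\rho d_\rho^3\,2^{-m}\le|H|\,2^{-m}.
\]
Summing over $v$ and $g$ bounds the distance by $S^2|H|^22^{-m}$. This is at most $\delta/2$ if $c_1$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:readout}}\label{apx:readout}

We again need a class of models that is closed under our reductions.

\begin{definition}[Test system]
A \emph{test system} over $H$ with $n$ steps reads independent symbols $X_1,\dots,X_n$. Each symbol has a label $g_t(X_t)$ that is uniform in $H$. Each layer has a state in $\C^d$, with a fixed initial value.

At step $t$, the layers act from the bottom up. A layer selects $K_t$ tests and a diagonal affine map, as a function of $t$, $X_t$ and the outcomes of the tests of the lower layers at this step. It applies the tests to its state, and then updates the state by the map. The numbers $K_t$ are fixed, and the system has \emph{budget} $K$ if $\sum_tK_t\le K$.

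The system ends with a guess, which is a function of $X_n$ and all outcomes at step $n$. It \emph{succeeds} if the guess is $g_1\cdots g_n$. Its bottom layer is \emph{additive} if the multipliers of that layer depend only on $t$.
\end{definition}

\begin{lemma}\label{lem:half}
There is an absolute constant $c_2$ such that the following holds for all even $L\ge c_2d^2\log(dK|H|/\delta)$. Suppose a test system over $H$ with $k\ge1$ layers, $Ln'$ steps and budget $K$ succeeds with probability $\alpha$. Then some test system over $H'$, with $n'$ steps and the same width and budget, succeeds with probability at least $\alpha-2n'\delta$. It can be chosen to have
\begin{enumerate}
\item[(a)] $k$ layers, with an additive bottom layer; or
\item[(b)] $k-1$ layers, provided that the given bottom layer is additive.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Merging blocks.} Split the steps into $n'$ blocks of length $L$. Let $Y_i$ be the tuple of symbols in block $i$, and let $Q_i$ be the product of their labels. The tests and maps that a layer selects within block $i$ are functions of $Y_i$ and the outcomes of the lower layers in that block. Composing each test with the preceding maps makes it a test on the state that enters the block. So each block can be treated as a single step, with the same total budget.

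The bottom layer now applies a map $h\mapsto\Lambda_i\odot h+B_i$ that depends only on $Y_i$. The vector $\Lambda_i$ is a coordinatewise product with one factor per symbol. In case (b), $\Lambda_i$ is constant and $B_i$ is a sum with one term per symbol.

\textbf{Modifying the bottom layer.} For $i=1,\dots,n'$ in turn, we replace $(\Lambda_i,B_i)$ by another function $(\tilde\Lambda_i,\tilde B_i)$ of $Y_i$. The tests selected at the merged steps are left as they are.

Suppose the maps before step $i$ have been replaced, and regard the map at step $i$ as a variable $(\Lambda,B)\in\C^d\times\C^d$. The bottom state entering step $i$ depends only on the earlier symbols. The later bottom maps and tests depend only on the later symbols. Every later bottom state is affine in $(\Lambda,B)$. So the later bottom tests form a random list of at most $K$ tests on $(\Lambda,B)$, and this list is independent of $Y_i$. Let $\cN_i$ be the fixed list that Lemma~\ref{lem:net} gives for it.
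\begin{itemize}
\item In case (a), apply Lemma~\ref{lem:fiber} to $\cN_i$ to get $\cL_i$. Let $W_i$ be the pattern of $\Lambda_i$ on $\cL_i$, and let $\tilde\Lambda_i$ be a fixed representative of that pattern. Choose $\tilde B_i$ so that $(\tilde\Lambda_i,\tilde B_i)$ agrees with $(\Lambda_i,B_i)$ on $\cN_i$.
\item In case (b), substitute the constant $\Lambda_i$ in $\cN_i$ to get a list $\cL_i$ of tests on $B$. Let $W_i$ be the pattern of $B_i$ on $\cL_i$. Let $\tilde B_i$ be a fixed representative of that pattern, and put $\tilde\Lambda_i=\Lambda_i$.
\end{itemize}
In both cases, the old and new maps agree on $\cN_i$ for every value of $Y_i$. So the replacement changes an outcome of the bottom layer with probability at most $\delta$. If it changes none, then the upper layers and the guess are also unchanged. All replacements together cost at most $n'\delta$ in success probability.

\textbf{Modifying the labels.} Each $\cL_i$ has at most $M$ tests, where $\log M=O(d\log(dK/\delta))$. For large enough $c_2$, Lemma~\ref{lem:mixing} therefore applies to $W_i$ and $Q_i$. Use a maximal coupling conditional on $W_i$, with fresh randomness for each block. This gives variables $\tilde Q_i$ such that $\Pr[\tilde Q_i\ne Q_i]\le\delta$ and $(W_i,\tilde Q_i)$ has the law of $(W_i,Q_iU)$.

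Adjoin $\tilde Q_i$ to the symbol $Y_i$. The symbols are still independent, and the guess equals $\tilde Q_1\cdots\tilde Q_{n'}$ with probability at least $\alpha-2n'\delta$.

\textbf{Conditioning.} Condition on values of all $W_i$ and of all cosets $\tilde Q_iH'=a_iH'$, chosen so that this probability does not decrease. Each condition concerns one symbol, so the symbols remain independent. Now $\tilde Q_i$ is uniform on $a_iH'$. Put $A_i=a_1\cdots a_i$, and give symbol $i$ the label $A_{i-1}\tilde Q_iA_i^{-1}$. This label is uniform in $H'$. The product of the labels is $\tilde Q_1\cdots\tilde Q_{n'}A_{n'}^{-1}$, so we multiply the guess on the right by $A_{n'}^{-1}$.

In case (a), each $\tilde\Lambda_i$ is now constant, so the bottom layer is additive. In case (b), the bottom maps are constant, and hence so are the bottom states. The bottom outcomes at step $i$ are then functions of $Y_i$, and we can delete the layer.
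\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:readout}]
The value of $q$ is determined by at most $2^p$ tests on its argument, each of the form $[s\ge\theta]$ or $[s\le\theta]$. Given $u_t^{(r)}$, each argument of $q$ is affine in $h_{t-1}^{(r)}$. So the SSM, on uniform tokens, is a test system over $G$ with budget $K=2d\,2^pn$.

Put $\delta=\varepsilon/(2n)$. Let $L\ge2$ be the least even integer allowed by Lemma~\ref{lem:half} for $G$; it also works for all subgroups. Then $L=O(d^2(p+\log(nd|G|/\varepsilon)))$. For large enough $c_0$, we have $n\ge n_0=2L^{2k}$. Fix the first $n-n_0$ tokens to values that maximize the success probability, and absorb them into the initial states and the guess.

Apply parts (a) and (b) of Lemma~\ref{lem:half} alternately, $k$ times each. The total loss is at most
\[
2\delta\sum_{i=1}^{2k}n_0L^{-i}\le2\delta n\le\varepsilon.
\]
We obtain a test system over $G^{(2k)}$ with two steps and no layers. Its guess depends only on the second symbol, while the first label is independent of that symbol and uniform. So it succeeds with probability at most $1/|G^{(2k)}|$, which proves the bound.

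For the converse, track $G/G^{(2k)}$ by Theorem~\ref{thm:multi}, and predict a fixed representative of the current coset. Since $P_n$ is uniform in $G$, the accuracy is $1/|G^{(2k)}|$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:log} and~\ref{cor:depth}}\label{apx:cor}

\begin{proof}
Corollary~\ref{cor:log} follows from Theorem~\ref{thm:multi}, from Theorem~\ref{thm:readout} with $\varepsilon=1/n$, and from the comparison after Definition~\ref{def:precision}.

For Corollary~\ref{cor:depth}, note that $c_G$ and $c_0$ do not depend on $k$. Theorem~\ref{thm:multi}(ii) gives $n\le(O(\log n))^k$ for $p$-bit states. Theorem~\ref{thm:readout} with $\varepsilon=1/4$ gives $n\le(O(\log n))^{2k}$ for $p$-bit readouts.

Conversely, use the last construction of Appendix~\ref{apx:multi} with $m=\lfloor p/\log_2|G|\rfloor$. Including the counter, it has $\lceil\log n/\log m\rceil+1$ layers of width one. All its states are integers in $[0,2^p)$, so it is valid in both precision models.
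\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}\label{apx:round}

\begin{proof}
Number the group elements $1,\dots,M$, and let layer~2 represent element $j$ by the point $(j,j)\in\mathbb Z^2\subset\C$. Put $\eta=1/(4M+4)$. For $s=\pm1$ and $\theta\in\{1,\dots,M+1\}$, consider the update
\[
z\mapsto(1-\mathrm{i}s\eta)z+s\big(\tfrac12-\eta(\theta-\tfrac12)\big).
\]
It sends an integer point $(\alpha,\beta)\in[0,M+1]^2$ to
\[
\Big(\alpha+s\big(\tfrac12+\eta(\beta-\theta+\tfrac12)\big),\ \beta-s\eta\alpha\Big),
\]
which rounds to $(\alpha+s[\beta\ge\theta],\ \beta)$. Applying $(s,\theta)$ and then $(-s,\theta+1)$ shifts row $\theta$ by $s$ and fixes the other rows. Conjugating by $z\mapsto\mathrm{i}\bar z$ gives complex affine updates that do the same for columns.

Given a permutation $\pi$, row shifts take each $(j,j)$ to $(\pi(j),j)$. Column shifts then take it to $(\pi(j),\pi(j))$. This uses at most $T=4M^2$ steps, and we pad it with identity steps to exactly $T$. Throughout, the $M$ points remain distinct and stay in $[0,M+1]^2$.

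Split the input into blocks of length $T$. Layer~1 stores the tokens of the current and previous blocks as the digits of two integers, which are reset in turn. During each block, layer~2 carries out right multiplication by the product of the previous block. The decoder knows which steps of this motion have been made, so it can undo them. This gives the product of all tokens before the previous block, and the remaining tokens are stored in layer~1.
\end{proof}

\end{document}
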